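# On almost sure adaptation of posterior distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Xing's theorem [8] on almost sure convergence rates for hierarchical priors. A single moment inequality, used at the exponents $-1/2$, $1$ and $\alpha$, controls both the denominator and the numerator of the posterior. The theorem was stated for all $0<\alpha<1$. We prove it with its original constants for $\alpha\ge 1/3$, and show that it is false for every $\alpha<1/3$. With a corrected condition on the radius, our proof covers all $\alpha$. It also yields the companion results on adaptation and model selection.

## 1. Introduction

A prior on a family of models is adaptive if its posterior converges as fast as that of the best model in the family. Let $X_1,X_2,\ldots$ be independent observations from a law $P_0$ with density $f_0$ relative to a $\sigma$-finite measure. For each $\gamma$ in a countable set $I_n$ we are given a model $\mathcal P_{n,\gamma}$ of densities, a prior $\Pi_{n,\gamma}$ on it and a weight $\lambda_{n,\gamma}$, the weights summing to one. We regard

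$$\Pi_n=\sum_{\gamma\in I_n}\lambda_{n,\gamma}\Pi_{n,\gamma}$$

as a measure on the disjoint union of the models. The posterior $\Pi_n(\cdot\mid X_1,\ldots,X_n)$ is the normalization of the random measure

$$Z_n(B)=\int_BR_n(f)\,\Pi_n(df),\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}.$$

Ghosal, Lember and van der Vaart [3] used tests to obtain a general adaptation theorem in probability. Xing [8, Theorem 2.1] gave an almost sure version. That proof draws on the Hausdorff $\alpha$-entropy and its comparison with covering numbers [11], and on two separate estimates from [9], one for the numerator and one for the denominator. It then sums a double series for each of two classes of models.

Here one lemma does all the probabilistic work. No tests, Hausdorff entropy or tail bounds are needed. The two classes of models are treated together, and a count of shells replaces the series over them. The variant in [8, Theorem 2.3] follows by changing one set in the argument.

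The statement in [8] needs a correction. Lemma 4.2 of that paper fails for small $\alpha$: for a point prior at a positive density other than $f_0$, its left side tends to $1$ as $\alpha\to0$, while its right side has a limit below $1$. Section 3 shows that the theorem itself fails for each $\alpha<1/3$. We prove it for all remaining $\alpha$, and thus for exactly those $\alpha$ for which it is true.

The ingredients of the proof are known. The conditioning in Lemma 4.1 is Walker's [7]. For the exponent $1/2$ see also [6, Lemma 3], and for exponents in $(0,1)$ see the factorization of Hellinger transforms in [5, Lemma 6.2], which goes back to Le Cam. The moment of order $-1/2$ is the idea behind Xing's modified Hellinger distance [9]. The factor $\min(\alpha,1-\alpha)$ occurs in [10, Propositions 1 and 3], and shells are used as in [2]. Jiang [4] also combines positive and negative moments, by way of minimax tests. Our contribution is the reduction of the whole theorem to one lemma, together with the exact range of $\alpha$.

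For densities $f,g$ put

$$h(f,g)^2=\int(\sqrt f-\sqrt g)^2,\qquad h_*(f,g)^2=\int(\sqrt f-\sqrt g)^2\Big(\tfrac23\sqrt{f/g}+\tfrac13\Big).$$

These are called $H$ and $H_*$ in [8]. As there, $d$ is a distance on the densities such that $d\le h$ and some positive power of $d$ is convex in each argument. Set

$$A_{n,\gamma}(\varepsilon)=\{f\in\mathcal P_{n,\gamma}:d(f_0,f)\le\varepsilon\},\qquad W_{n,\gamma}(\varepsilon)=\{f\in\mathcal P_{n,\gamma}:h_*(f_0,f)\le\varepsilon\}.$$

We write $N(\varepsilon,B,d)$ for the covering number of $B$ by $d$-balls of radius $\varepsilon$, and $\mathbb E$ for expectation under $P_0^\infty$. On each model, balls and the map $(x,f)\mapsto f(x)$ are assumed measurable. A *mixture* of $B$ is a density $\int_Bf\,\pi(df)$, where $\pi$ is a probability measure on $B$.

## 2. Adaptation and Model Selection

Let $\varepsilon_{n,\gamma}>0$ be the rate attached to model $\gamma$, and let $\beta_n$ be the index of the best model. Abbreviate

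$$\varepsilon_n=\varepsilon_{n,\beta_n},\qquad W_n=W_{n,\beta_n}(\varepsilon_n),\qquad w_n=\Pi_n(W_n)=\lambda_{n,\beta_n}\Pi_{n,\beta_n}(W_n).$$

Given $H\ge1$, let $I_n^1=\{\gamma\in I_n:\varepsilon_{n,\gamma}\le\sqrt H\varepsilon_n\}$ and $I_n^2=I_n\setminus I_n^1$. Denominators in the hypotheses are understood to be positive. As in [8], the inequalities are needed only for large $n$.

**Theorem 2.1.** *Let $H\ge1$ and $0<\alpha<1$, and let $E_\gamma,\mu_{n,\gamma},G,J,L,C,r$ be positive constants with*

$$n\varepsilon_n^2\ge\Big(1+\frac1C\Big)\log n,\quad \sup_{\gamma\in I_n^1}E_\gamma\varepsilon_{n,\gamma}^2\le G\varepsilon_n^2,\quad \sup_{\gamma\in I_n^2}E_\gamma\le G,\quad \sum_{\gamma\in I_n}\mu_{n,\gamma}^\alpha=O(e^{Jn\varepsilon_n^2}).$$

*Assume that*

(1) $N(\varepsilon/3,A_{n,\gamma}(2\varepsilon),d)\le e^{E_\gamma n\varepsilon_{n,\gamma}^2}$ *for $\gamma\in I_n$ and $\varepsilon\ge\varepsilon_{n,\gamma}$;*

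(2) $\lambda_{n,\gamma}\Pi_{n,\gamma}(A_{n,\gamma}(j\varepsilon_{n,\gamma}))/w_n\le\mu_{n,\gamma}e^{Lj^2n\varepsilon_{n,\gamma}^2}$ *for $\gamma\in I_n^2$ and integers $j\ge r$;*

(3) $\lambda_{n,\gamma}\Pi_{n,\gamma}(A_{n,\gamma}(j\varepsilon_n))/w_n\le\mu_{n,\gamma}e^{Lj^2n\varepsilon_n^2}$ *for $\gamma\in I_n^1$ and integers $j\ge r$;*

(4) $\sum_n\sum_{\gamma\in I_n^2}\lambda_{n,\gamma}\Pi_{n,\gamma}(A_{n,\gamma}(r\varepsilon_{n,\gamma}))\,e^{(3+2C)n\varepsilon_n^2}/w_n<\infty$.

*Put $M=G+J+(3+2C)\alpha$, $m=\min(\alpha,1-\alpha)$ and $q(x)=m(x-1)^2/9-\alpha Lx^2$. If*

$$r\ge\sqrt H+1\qquad\text{and}\qquad q(r)\ge M+3,\tag{2.1}$$

*then $\Pi_n(f:d(f,f_0)\ge r\varepsilon_n\mid X_1,\ldots,X_n)\to0$ almost surely.*

The main theorem of [8] has the following condition (2.2) in place of (2.1).

**Corollary 2.2** (Xing's theorem). *For $1/3\le\alpha<1$, condition (2.1) may be replaced by*

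$$1-\alpha>18\alpha L\qquad\text{and}\qquad r\ge\frac{18(C+M)}{1-\alpha-18\alpha L}+\sqrt H+1.\tag{2.2}$$

*Proof.* Since $\alpha\ge1/3$, we have $m\ge(1-\alpha)/2$ and $M\ge1$. With $\kappa=(1-\alpha)/18-\alpha L$, condition (2.2) gives $\kappa r\ge M$ and $r\ge18M$. Hence

$$q(r)\ge r(\kappa r-1/9)\ge16M^2\ge M+3.\qquad\square$$

The prior mass of a model may also be compared with the mass that the same model puts near $f_0$.

**Theorem 2.3.** *Let $K\ge1$, and replace (3) by*

(3′) $\Pi_{n,\gamma}(A_{n,\gamma}(j\varepsilon_n))/\Pi_{n,\gamma}(W_{n,\gamma}(K\varepsilon_n))\le\mu_{n,\gamma}e^{Lj^2n\varepsilon_n^2}$ *for $\gamma\in I_n^1$ and integers $j\ge r$.*

*Then Theorem 2.1 holds with $M$ replaced by $G+J+(3+2C)\alpha K^2$, and Corollary 2.2 holds with $M$ replaced by $M_K=G+J+(3+2C)\alpha K$.*

The last assertion is [8, Theorem 2.3] for $\alpha\ge1/3$. This restriction is no obstacle in the log spline applications of [8], where $L$ is arbitrarily small and $\alpha$ may be increased. We also recover the result on the model index, [8, Theorem 2.4].

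**Theorem 2.4.** *Under the hypotheses of Theorem 2.1 or Corollary 2.2, the posterior probability of $I_n^2$ tends to zero almost surely. So does that of $I_n^3=\{\gamma\in I_n:\sqrt H\varepsilon_{n,\gamma}<\varepsilon_n\}$, provided that*

$$\sum_n\sum_{\gamma\in I_n^3}\lambda_{n,\gamma}\Pi_{n,\gamma}(A_{n,\gamma}(r\varepsilon_n))\,e^{(3+2C)n\varepsilon_n^2}/w_n<\infty.$$

The three theorems are proved in the Appendix, which does not depend on the next section.

## 3. Counterexamples with Two Models

**Theorem 3.1.** *For each $0<\alpha<1/3$ there is an example satisfying the hypotheses of Theorem 2.1, with (2.2) in place of (2.1), in which*

$$\Pi_n(f:d(f,f_0)\ge r\varepsilon_n\mid X_1,\ldots,X_n)\to1\quad\text{almost surely}.$$

*For $\alpha<1/19$ one can take $d=h$.*

*Proof.* Give $[0,1]\cup\{2\}$ Lebesgue measure plus a unit mass at $2$. Let $f_0=1_{[0,1]}$, $\chi=1_{\{2\}}$ and $g_t=t^2\chi+(1-t^2)f_0$ for $0\le t\le1$.

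Take $I_n=\{1,2\}$, $\beta_n=1$, $\mathcal P_{n,1}=\{f_0\}$, $C=G=J=\mu_{n,\gamma}=1$ and $E_\gamma=1/H$. The constants $H$ and $L<(1-\alpha)/(18\alpha)$ are chosen below. Let $r$ be the smallest value allowed by (2.2), so that $r-\sqrt H$ does not depend on $H$. Set

$$\varepsilon_n=\frac{n^{-1/4}}{r+1},\qquad\varepsilon_{n,2}=\sqrt H\varepsilon_n,\qquad\frac{\lambda_{n,2}}{\lambda_{n,1}}=e^{Lr^2n\varepsilon_n^2}.$$

Then $I_n^2$ is empty and (3) holds. All hypotheses are therefore met for large $n$ once $\mathcal P_{n,2}$ lies in one ball of radius $\sqrt H\varepsilon_n/3$.

*The case $\alpha<1/19$.* Here we may take $L>1$. Let $H=1$, $d=h$ and $\mathcal P_{n,2}=\{g_{r\varepsilon_n}\}$. We have $h(g_{r\varepsilon_n},f_0)\ge r\varepsilon_n$, yet the posterior odds of the second model are $e^{Lr^2n\varepsilon_n^2}(1-r^2\varepsilon_n^2)^n\to\infty$.

*The case $\alpha<1/3$.* Now we may take $L>1/9$. We use spiked densities whose spikes average out, in the spirit of the inconsistency example in [1]. Put

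$$b=r+1,\qquad v=\sqrt H/3-1,\qquad a=b-2v.$$

Since $a/r\to1/3$ as $H\to\infty$, we can fix $H>9$ with $0<a<\sqrt L\,r$.

Let $\ell_n=n^22^{n^2}$. Divide the binary digits of $x\in[0,1]$ into $\ell_1$ blocks of length $1$, then $\ell_2$ blocks of length $2$, and so on. Let $D_{n,i}$ be the set on which the $i$th block of length $n$ is zero. Let $\mathcal F_k$ be the $\sigma$-field on $[0,1]$ generated by the blocks of length at most $k$. A *weight of level $k$* is a function

$$\varphi=\chi+(b^2-a^2)\varepsilon_k^2\,1_D,\qquad D\in\mathcal F_k,\quad P_0(D)\le2^{-k}.$$

Taking the supremum over weights of all levels, define

$$T_\varphi f=\Big(\int\varphi f\Big)^{1/2},\qquad d(f,g)=\sup_\varphi|T_\varphi f-T_\varphi g|.$$

This is a metric, because $D$ may be empty or any atom of $\mathcal F_k$. As $0\le\varphi\le1$, the triangle inequality in $L^2$ gives $d\le h$. Also $d^2$ is convex in each argument, since $x\mapsto(\sqrt x-y)^2$ is convex for $y\ge0$.

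Let $\mathcal P_{n,2}$, with the uniform prior, consist of the densities

$$f_{n,i}=a^2\varepsilon_n^2\chi+(1-a^2\varepsilon_n^2)\,2^n1_{D_{n,i}},\qquad1\le i\le\ell_n.$$

The weight of level $n$ with $D=D_{n,i}$ shows that $d(f_{n,i},f_0)\ge(b-o(1))\varepsilon_n>r\varepsilon_n$ for large $n$, uniformly in $i$.

To check the covering condition, put $t=(a+v)\varepsilon_n$. For a weight $\varphi$ with $u=\int\varphi f_0$, the function $x\mapsto T_\varphi g_x=\sqrt{u+(1-u)x^2}$ is $1$-Lipschitz and lies between $x$ and $x+\sqrt u$.

- If the level is less than $n$, independence of the digits gives $T_\varphi f_{n,i}=T_\varphi g_{a\varepsilon_n}$. This is within $v\varepsilon_n$ of $T_\varphi g_t$.
- If the level is at least $n$, then $T_\varphi f_{n,i}\in[a\varepsilon_n,b\varepsilon_n]$ is within $v\varepsilon_n$ of $t$, and $\sqrt u\le b2^{-n/2}\varepsilon_n$.

Thus $d(f_{n,i},g_t)\le(v+b2^{-n/2})\varepsilon_n<\sqrt H\varepsilon_n/3$ for large $n$, as required.

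Finally, the posterior odds of the second model equal

$$e^{Lr^2n\varepsilon_n^2}(1-a^2\varepsilon_n^2)^nQ_n,\qquad Q_n=\frac1{\ell_n}\sum_{i=1}^{\ell_n}2^{n^2}1\{X_1,\ldots,X_n\in D_{n,i}\}.$$

The events in the sum are independent and have probability $2^{-n^2}$. Hence $\mathbb E(Q_n-1)^2\le n^{-2}$, and $Q_n\to1$ almost surely. Since $a^2<Lr^2$, the odds tend to infinity almost surely. $\square$

We do not determine the exact range of $\alpha$ for the particular distance $d=h$.

## 4. Appendix

For a density $g$ write $\rho_p(g)=\int(g/f_0)^p\,dP_0$. Then

$$\rho_{-1/2}(g)=1+\tfrac32h_*(f_0,g)^2,\qquad\rho_1(g)\le1,\qquad\rho_\alpha(g)\le1-m\,h(f_0,g)^2.\tag{4.1}$$

For the first relation, integrate $(x-y)^2(2x/y+1)=2x^3/y-3x^2+y^2$ with $x=\sqrt{f_0}$ and $y=\sqrt g$. The second is immediate. The third holds because $p\mapsto\rho_p(g)$ is convex on $[0,1]$, is at most $1$ at the endpoints, and equals $1-h(f_0,g)^2/2$ at $p=1/2$.

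Note also that a closed $d$-ball contains its mixtures. Indeed, it is convex, and it is closed in $L^1$ because $d(f,g)^2\le\|f-g\|_1$. It is therefore an intersection of closed half-spaces, each of which is stable under mixing by Fubini's theorem.

**Lemma 4.1.** *Let $p\ne0$ be real and $\Pi_n(B)>0$. If $\rho_p(g)\le\theta<\infty$ for every mixture $g$ of $B$, then*

$$\mathbb E\,Z_n(B)^p\le\Pi_n(B)^p\,\theta^n.$$

*Proof of Lemma 4.1.* Let $Y_k=\int_BR_k\,d\Pi_n$, so that $Y_0=\Pi_n(B)$ and $Y_n=Z_n(B)$. If $Y_k=0$, then $Y_{k+1}=0$. Otherwise $Y_{k+1}=Y_k\,g(X_{k+1})/f_0(X_{k+1})$, where $g=Y_k^{-1}\int_BfR_k(f)\,\Pi_n(df)$ is a mixture of $B$ determined by $X_1,\ldots,X_k$. Hence $\mathbb E(Y_{k+1}^p\mid X_1,\ldots,X_k)\le\theta Y_k^p$, and induction finishes the proof. $\square$

*Proof of Theorem 2.1.* Let $\delta_\gamma=\varepsilon_n$ for $\gamma\in I_n^1$ and $\delta_\gamma=\varepsilon_{n,\gamma}$ for $\gamma\in I_n^2$. For every $\gamma$ we then have $\varepsilon_n\le\delta_\gamma$, $\varepsilon_{n,\gamma}\le\sqrt H\delta_\gamma$ and $E_\gamma\varepsilon_{n,\gamma}^2\le G\delta_\gamma^2$. Conditions (2) and (3) become

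$$\Pi_n(A_{n,\gamma}(j\delta_\gamma))\le w_n\,\mu_{n,\gamma}\,e^{Lj^2n\delta_\gamma^2}\qquad\text{for integers }j\ge r.\tag{4.2}$$

The set $\{f:d(f,f_0)\ge r\varepsilon_n\}$ is contained in the union of

$$U_n=\bigcup_{\gamma\in I_n^2}A_{n,\gamma}(r\delta_\gamma)\qquad\text{and}\qquad V_n=\bigcup_{\gamma\in I_n}\{f\in\mathcal P_{n,\gamma}:d(f,f_0)\ge r\delta_\gamma\}.$$

Put $z_n=w_ne^{-(3+2C)n\varepsilon_n^2}$. We shall show that the three sequences

$$\big(Z_n(W_n)/z_n\big)^{-1/2},\qquad Z_n(U_n)/z_n,\qquad\big(Z_n(V_n)/z_n\big)^\alpha$$

have summable expectations, discarding finitely many $n$ if necessary. Each then tends to zero almost surely. This proves the theorem, since

$$\Pi_n(U_n\cup V_n\mid X_1,\ldots,X_n)\le\frac{Z_n(U_n)+Z_n(V_n)}{z_n}\cdot\frac{z_n}{Z_n(W_n)}.$$

Sets of prior mass zero contribute nothing and are ignored.

*Exponent $-1/2$.* By (4.1) and Jensen's inequality, $\rho_{-1/2}\le e^{3\varepsilon_n^2/2}$ on mixtures of $W_n$. The lemma bounds the first expectation by $e^{-Cn\varepsilon_n^2}\le n^{-1-C}$.

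*Exponent $1$.* The lemma bounds the second expectation by $\Pi_n(U_n)/z_n$, which is the $n$th term of the series in (4).

*Exponent $\alpha$.* The part of $V_n$ in model $\gamma$ is covered by the shells

$$\{f\in\mathcal P_{n,\gamma}:(j-1)\delta_\gamma<d(f,f_0)\le j\delta_\gamma\},\qquad j\ge r\text{ an integer}.$$

For $n\ge3$ at most $n$ of these are nonempty, since $d\le\sqrt2$ and $\delta_\gamma\ge n^{-1/2}$.

Fix a shell and put $\varepsilon=(j-1)\delta_\gamma$. From $j\ge\sqrt H+1$ we get $\varepsilon\ge\varepsilon_{n,\gamma}$ and $2\varepsilon\ge j\delta_\gamma$. By (1), the shell is a union of at most $e^{Gn\delta_\gamma^2}$ sets $B$ of diameter at most $2\varepsilon/3$. A mixture $g$ of such a set lies within $2\varepsilon/3$ of any point of the set, so $h(f_0,g)\ge d(f_0,g)\ge\varepsilon/3$. The lemma, (4.1) and (4.2) now give

$$\mathbb E\big(Z_n(B)/w_n\big)^\alpha\le\mu_{n,\gamma}^\alpha\,e^{\alpha Lj^2n\delta_\gamma^2-mn\varepsilon^2/9}=\mu_{n,\gamma}^\alpha\,e^{-q(j)n\delta_\gamma^2}.$$

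Here $q(j)\ge q(r)$, because $q(x)/x^2$ increases for $x\ge1$ and $q(r)>0$. Sum over all the sets $B$, using the subadditivity of $x\mapsto x^\alpha$. Since $\delta_\gamma\ge\varepsilon_n$ and $q(r)\ge M+3>G$,

$$\mathbb E\big(Z_n(V_n)/z_n\big)^\alpha\le n\,e^{(3+2C)\alpha n\varepsilon_n^2}\sum_{\gamma\in I_n}\mu_{n,\gamma}^\alpha\,e^{-(q(r)-G)n\delta_\gamma^2}=O\big(ne^{-3n\varepsilon_n^2}\big)=O(n^{-2}).\qquad\square$$

*Proof of Theorem 2.3.* Put

$$W_n'=\bigcup_{\gamma\in I_n}W_{n,\gamma}(K\varepsilon_n),\qquad w_n'=\Pi_n(W_n'),\qquad z_n'=w_n'e^{-(3+2C)K^2n\varepsilon_n^2}.$$

Conditions (2) and (3′) give (4.2) with $w_n'$ in place of $w_n$. The steps with exponents $-1/2$ and $\alpha$, applied with $W_n'$, $w_n'$ and $z_n'$, show that $Z_n(V_n)/Z_n(W_n')\to0$ almost surely. The set $U_n$, when nonempty, is compared with $W_n$ as before. This proves the first assertion.

If $\alpha\ge1/3$, then $M_K\ge K\ge1$. The calculation in Corollary 2.2 gives

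$$q(r)\ge16M_K^2\ge KM_K+3\ge G+J+(3+2C)\alpha K^2+3,$$

so the second assertion follows from the first. $\square$

*Proof of Theorem 2.4.* The set $U_n\cup V_n$ contains every model with index in $I_n^2$, which proves the first assertion. For the second, add to $U_n$ the balls $A_{n,\gamma}(r\varepsilon_n)$ with $\gamma\in I_n^3$. The extra hypothesis keeps $\Pi_n(U_n)/z_n$ summable. Since $I_n^3\subset I_n^1$, the set $U_n\cup V_n$ now contains these models too. $\square$

## References

[1] Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27**, 536–561.

[2] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–531.

[3] Ghosal, S., Lember, J. and van der Vaart, A. W. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.* **2**, 63–89.

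[4] Jiang, W. (2014). Some simple formulas for posterior convergence rates. *International Scholarly Research Notices*, Article 469340.

[5] Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* **34**, 837–877.

[6] Martin, R. and Hong, L. (2012). On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103.

[7] Walker, S. G. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**, 2028–2043.

[8] Xing, Y. (2008). On adaptive Bayesian inference. arXiv:0805.3584.

[9] Xing, Y. (2008). Convergence rates of nonparametric posterior distributions. arXiv:0804.2733.

[10] Xing, Y. (2008). Convergence rates of posterior distributions for observations without the iid structure. arXiv:0811.4677.

[11] Xing, Y. and Ranneby, B. (2008). Sufficient conditions for Bayesian consistency. Research Report 2008:6, Centre of Biostochastics, Swedish University of Agricultural Sciences.
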